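# Time-Contrastive Learning Without Nonstationarity: Slow Features and Exact Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-contrastive learning (TCL) extracts features from a time series by classifying its segments, and its theory rests on the segments having different distributions. Here, we ask what TCL learns when they do not. On stationary data the optimal classifier is constant, but TCL never reaches it, because every new segment brings new weights. We first show that this overfitting has a deterministic limit, in which TCL maximizes the integrated autocorrelation time of its features. Our main result is that the overfitting solves nonlinear ICA exactly. Suppose that the slowest modes of the data belong to different independent sources. Then, for any positive weight decay and any sufficiently long but fixed segment length, every global optimum over a universal class of bounded features is a rotation of point-wise functions of those sources. Without weight decay, this fails at every fixed segment length.

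## 1 Introduction

Nonlinear independent component analysis (ICA) seeks the independent causes behind nonlinearly mixed data. They cannot be recovered from i.i.d. observations [2], and two kinds of temporal structure have been used to overcome this.

The first is nonstationarity. Hyvärinen and Morioka [1] introduced TCL, in which a network learns to tell which segment a data point came from. They proved that it recovers suitably modulated sources up to point-wise functions and a linear map. Later theory [3, 4, 5] also requires the distribution to change with the label. Stationary components are expected to be ignored, although TCL has been observed to tolerate a poorly specified segmentation [6].

The second is temporal dependence in stationary sources. Slow feature analysis (SFA) [7] can separate such sources, because its eigenfunctions are products of functions of single sources [8]. A related analysis applies to joint-embedding losses [9]. General identifiability theorems are given in [10, 11]. These approaches all use the joint distribution of several time points, whereas the classifier in TCL sees one point at a time.

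Here, we show that TCL also separates stationary sources. The analysis in [1] takes each segment to contain infinitely many points, and on stationary data it then rates all features equally. In practice, a longer recording gives more segments of the same length, so the classifier weights are incidental parameters in the sense of Neyman and Scott [12]. Such parameters usually cause bias. In our setting they supply the entire learning signal.

First, we show that ordinary TCL with long segments is a form of SFA. Links between SFA and Fisher's discriminant are known [13], and the slowness criterion we obtain is essentially that of [14]. One consequence is that stationary Gaussian rhythms make TCL return the squares of the sources, just as modulated variances would.

Second, we prove that with weight decay the separation is exact at a finite segment length. The objective is then not quadratic, and the spectral arguments of [8, 9] do not locate its optimum. The result concerns the algorithm: we do not claim that identifiability of stationary sources is new. We know of no earlier guarantee for TCL when all segments have the same distribution.

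Finally, we show that weight decay cannot be dropped from the exact result.

## 2 Time-contrastive learning with finite segments

Cut a stationary series $x_1,\dots,x_{KT}$ into $T$ consecutive segments of length $K$. For a segment $\omega$, let $\bar g(\omega)$ be the mean of a function $g$ over its points. Write $\hat E_\omega$ for the average over segments and $\hat E_x$ for the average over points.

Given features $h=(h_1,\dots,h_m)$, TCL fits a weight vector $w(\omega)$ and a bias $b(\omega)$ to each segment by multinomial logistic regression. It chooses $h$ to maximize the score

$$
J_{K,T}(h)=\sup_{w,b}\Big\{\hat E_\omega\big[w\cdot\bar h+b-\tfrac{\gamma}{2}|w|^2\big]-\hat E_x\log \hat E_\omega \exp\big(w\cdot h(x)+b\big)\Big\}. \tag{1}
$$

This is the mean training log-likelihood above chance, with weight decay $\gamma\ge0$. The theory in [1] has $\gamma=0$, while its experiments use weight decay.

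We define $J_K(h)$ by the same formula, with expectations over a random segment $\omega=(x_1,\dots,x_K)$ and an independent point $x$. In this version, $w$ and $b$ are bounded measurable functions of $\omega$.

We take the features to be *white*: $Eh=0$ and $Ehh^T=I$. For $\gamma=0$ this loses nothing, since the score is invariant under invertible affine maps. For $\gamma>0$ it prevents the network from evading the penalty by rescaling.

## 3 TCL as estimator of autocorrelation times

On centred functions, with $\langle g,g'\rangle=E[g(x)g'(x)]$, define

$$
\langle g,Gg'\rangle=\sum_{k=-\infty}^{\infty}E[g(x_0)g'(x_k)]. \tag{2}
$$

For $\|g\|=1$, the number $\langle g,Gg\rangle$ is the integrated autocorrelation time of $g$.

**Theorem 1.** *Assume the following:*

- *A1. The series is stationary and strongly mixing at an exponential rate.*
- *A2. The features are white, with components in a fixed finite-dimensional space $V$ of centred functions with finite fifth moments.*
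- *A3. We have $\gamma=0$, and $K,T\to\infty$ with $(\log T)/K\to0$.*

*Then, in probability,*

$$
\sup_h\Big|\,2K J_{K,T}(h)-\sum_{j=1}^m\langle h_j,Gh_j\rangle\Big|\to0 .
$$

*Sketch of proof* (full proofs of the theorems are in the Supplementary Material): Segment means are of order $K^{-1/2}$, so (1) is nearly quadratic. Its optimum is $w\approx\bar h$, with value $\frac12\hat E_\omega|\bar h|^2$. ∎

We call $\phi=(\phi_1,\dots,\phi_m)$ the *slowest modes, with gap $\Delta>0$,* if the $\phi_j$ are orthonormal eigenfunctions of $G$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and $G\le\lambda_m-\Delta$ on their orthogonal complement. In that case every white $h$ satisfies

$$
\sum_j\langle h_j,Gh_j\rangle\le\sum_j\lambda_j-\Delta\big(m-\|Eh\phi^T\|_F^2\big). \tag{3}
$$

Indeed, with $a_k=\sum_j\langle h_j,\phi_k\rangle^2\le1$, the left side is at most $\sum_k[\lambda_ka_k+(\lambda_m-\Delta)(1-a_k)]$.

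Thus, if $V$ contains the slowest modes, any features scoring within $o(1/K)$ of the best converge to their span. These modes can imitate nonstationarity:

**Corollary 1.** *Let $x_t$ be an invertible mixture of $n$ independent stationary standard Gaussian sources, with autocorrelations $\rho_i(k)=a^{|k|}\cos(\nu_ik)$ and distinct $\nu_i\in(0,\pi)$. If $a<1$ is close enough to 1, the $n$ slowest modes are $(s_i^2-1)/\sqrt2$. Hence, under A2 and A3 with $m=n$ and these functions in $V$, TCL recovers $(s_1^2,\dots,s_n^2)$ up to an affine map.*

*Proof:* Each source is the real part of a stable complex Gaussian autoregression, so A1 holds. By Mehler's formula, products of Hermite polynomials of degrees $\alpha_i$ diagonalize $G$, with eigenvalues $\lambda_\alpha=\sum_k\prod_i\rho_i(k)^{\alpha_i}$.

As $a\to1$, the quantity $(1-a)\sum_ka^{d|k|}\cos(\nu k)$ tends to $2/d$ if $\nu\in2\pi\mathbb Z$, and to zero otherwise. So $(1-a)\lambda_\alpha$ tends to $1/2$ for $s_i^2-1$, and to zero for $s_i$ and for $s_is_j$ with $i\ne j$.

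For total degree at least three, keep two cosine factors and use $2|uv|\le u^2+v^2$. This gives, uniformly in $\alpha$,

$$
(1-a)\lambda_\alpha\le(1-a)\max_i\sum_ka^{3|k|}\cos^2(\nu_ik)\to\tfrac13 . \qquad\blacksquare
$$

This is the output that [1] predicts for Gaussian sources with modulated variances. Energy-like TCL features from band-pass signals are therefore not, by themselves, evidence of nonstationarity.

## 4 Nonlinear stationary ICA model

We observe

$$
x_t=f(s_1(t),\dots,s_n(t)), \tag{4}
$$

where $f$ is injective and Borel measurable, so that functions of $x$ and functions of $s$ can be identified. Each $s_i(t)$ has an atomless distribution and is a function of a stationary Markov chain $z_i(t)$. The chains are independent. The transition density of each chain, relative to its stationary law, lies between two positive constants. The sources themselves need not be Markov or reversible.

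We will require that the $m$ slowest modes belong to different sources, so that $\phi_j=\phi_j(s_j)$ after relabelling. Some such condition is unavoidable. By Theorem 1, a harmonic or a product of slow sources can displace a fast source, as it does in other slowness-based methods [8, 9].

A simple example is sampled reflected Brownian motion on $[0,1]$. Source $i$ has transition eigenfunctions $\cos(k\pi s_i)$ with eigenvalues $a_i^{k^2}$. The eigenvalues of $G$ are $(1+a)/(1-a)$, where $a=\prod_ia_i^{k_i^2}$. The requirement holds with $m=n$ whenever $\min_ia_i>\max_ia_i^2$, that is, whenever the time constants differ by less than a factor of two. Each $\phi_j$ is then strictly monotonic.

Another example is Gaussian noise whose variance switches between two values. Let the switching chains be identically distributed, with positive transition probabilities and autocorrelation $a>0$. Define $r>0$ and the unit vector $\phi_i$ by $\sqrt r\,\phi_i=E[v_i\mid s_i]$, where $v_i$ is the standardized state.

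On centred functions of $s_i$, conditional expectation at lag $k\ne0$ is $ra^{|k|}$ times the projection on $\phi_i$. So $G$ has eigenvalue $1+2(ra)^l/(1-a^l)$ on products of $l$ distinct $\phi_i$, and eigenvalue 1 elsewhere. The requirement always holds with $m=n$. This is variance modulation as in [1], except that the variances may switch many times inside each segment.

## 5 Solving stationary nonlinear ICA by TCL

Theorem 1 gives separation only in the limit of long segments, and one would expect some cross-talk between sources at finite $K$. Our main result is that there is none.

**Theorem 2.** *Assume the following:*

- *B1. The data follow the model of Section 4.*
- *B2. The $m$ slowest modes are $\phi_1(s_1),\dots,\phi_m(s_m)$, with gap $\Delta>0$. (They are then bounded.)*
- *B3. We use any $\gamma>0$, and optimize over the class $\mathcal H_B$ of all measurable white features with $|h|\le B$, where $B>\sup|\phi|$.*

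*Then $J_{K,T}(h)\to J_K(h)$ almost surely as $T\to\infty$, for each $K$ and each $h\in\mathcal H_B$.*

*Moreover, there is $K_0$ such that for every $K\ge K_0$ there is $\psi=(\psi_1(s_1),\dots,\psi_m(s_m))\in\mathcal H_B$, with $\sup|\psi-\phi|=O(K^{-1/2})$, for which*

$$
J_K(h)\le J_K(\psi)-\frac{\Delta}{5(1+\gamma)K}\,\min_{A\ \mathrm{orthogonal}}E|h-A\psi|^2\qquad\text{for all }h\in\mathcal H_B. \tag{5}
$$

*In particular, the global maximizers are exactly the features*

$$
h(x)=A\,\big(\psi_1(s_1),\dots,\psi_m(s_m)\big)^T,\qquad A\ \text{orthogonal}.
$$

*Sketch of proof:* Every coupling of a segment with a point bounds the score from above. For each source separately, we construct an exact critical feature $\psi_j$ and its optimal coupling. By independence, the product coupling makes $\psi$ critical against all perturbations, including those that mix sources. For a competitor $h$, we modify this coupling explicitly. The resulting bound has no first-order term, and its errors are $o(K^{-1})E|h-\psi|^2$ uniformly over $\mathcal H_B$. The gap therefore dominates at every distance from $\psi$. ∎

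The remaining rotation is removed as in [1]:

**Corollary 2.** *Under B1–B3 with $K\ge K_0$, TCL followed by linear ICA identifies the $\psi_j(s_j)$ up to order and sign.*

*Proof:* These variables are independent, bounded and nonconstant, hence non-Gaussian. An orthogonal transformation of independent non-Gaussian variables of unit variance has independent entries only if it is a signed permutation [15]. ∎

The incidental parameters also leave the separation consistent:

**Corollary 3.** *Fix $K\ge K_0$, and maximize $J_{K,T}$ over a subset of $\mathcal H_B$ which is compact in the supremum norm and contains $\psi$. As $T\to\infty$, the maximizers converge almost surely in $L^2$ to the set of features $A\psi$.*

*Proof:* The convergence of $J_{K,T}$ is uniform on such a set, by Step 1 in the proof of Theorem 2. Apply (5). ∎

Any positive weight decay suffices, but zero does not:

**Theorem 3.** *Assume B1, $m\ge2$ and $\gamma=0$. Let $U(x)$ be any function of the data which is uniformly distributed on $(0,1)$, and put $y=\exp(-\exp(\exp(1/U)))$. Let $h$ be the whitened version of $(y,y^2,\dots,y^m)$. Then $h$ is bounded, and for every fixed $K$, $J_{K,T}(h)\to\infty$ almost surely as $T\to\infty$.*

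Here $U$ may be an arbitrary mixture, or a function of a single i.i.d. noise source. The unpenalized limit thus cannot single out the sources. The divergence is slow, since $J_{K,T}\le\log T$, but it shows that Theorem 1 also needs some restriction on $T$.

**Summary of Theory.** On stationary data, TCL selects slow features. If the slowest modes belong to different sources, a large but finite segment length may distort each feature but does not mix the sources. This needs positive weight decay. The threshold $K_0$ depends on the model, $\gamma$ and $B$, and we have not made it explicit.

**Extension: Vector sources and dependent noise.** The proofs never use that the $s_i$ are scalar. In particular, when $m<n$, the discarded components can be grouped into one vector source and may depend on each other.

## 6 Conclusion

We asked what TCL learns when there is no nonstationarity to detect. Its classifier fits the accidental differences between segments, and these are largest for the slowest features. With weight decay and a spectral gap, this suffices for exact nonlinear source separation. Our results concern global optima of the training objective, and we report no experiments. A useful next step would be to quantify the segment length required.

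# Supplementary Material

## A duality bound

The following is a form of the standard duality between likelihood and entropy [16]. It holds for both the empirical and the limiting score, denoted here by $J$.

A *coupling* is a bounded function $p(\omega,x)\ge0$ with $E_\omega p=E_xp=1$. For any kernel $p$, write $Q_pg(\omega)=E_x[p(\omega,x)g(x)]$.

**Lemma 1.** *Every coupling satisfies*

$$
J(h)\le E[p\log p]+\frac1{2\gamma}E|\bar h-Q_ph|^2 .
$$

*For $\gamma=0$ this holds without the last term, provided $Q_ph=\bar h$. Equality holds if $\log p=w(\omega)\cdot h(x)+b(\omega)+c(x)$, with bounded $w,b,c$ and $\gamma w=\bar h-Q_ph$.*

*Proof:* Apply $\log E_\omega e^F\ge E_\omega[pF-p\log p]$ to $F=w\cdot h(x)+b$. The expression in braces in (1) is then at most

$$
E[p\log p]+E\big[w\cdot(\bar h-Q_ph)-\tfrac\gamma2|w|^2\big].
$$

Maximize over $w$. Under the stated conditions, both steps are equalities. ∎

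## Proof of Theorem 1

Let $\xi$ be the vector formed by an orthonormal basis of $V$. Then $h=\Theta\xi$ with $\Theta\Theta^T=I$, so $|h|\le|\xi|$ and $|\bar h|\le|\bar\xi|$. All estimates below are uniform in $\Theta$.

For a centred stationary sequence with exponential strong mixing and a finite fifth moment, sums of $K$ terms have fourth moment $O(K^2)$ [17]. Consequently,

$$
\hat E_\omega|\bar\xi|^4=O_P(K^{-2}),\qquad \hat E_x\xi=o_P(K^{-1/2}),\qquad K\hat E_\omega|\bar h|^2\overset{P}{\to}\sum_j\langle h_j,Gh_j\rangle. \tag{6}
$$

For the last statement, the entries of $K\bar\xi\bar\xi^T$ have bounded second moments, so they may be truncated. After truncation, mixing makes their covariances across non-adjacent segments tend to zero, and Chebyshev's inequality applies. Their means converge by (2).

It remains to compare $J_{K,T}$ with $\frac12\hat E_\omega|\bar h|^2$.

**Lower bound.** Fix $R$ and $M$. Take $b=0$ and $w=\bar h\,1\{|\bar\xi|\le R/\sqrt K\}$. Taylor's formula for the cumulant generating function gives

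$$
\log\hat E_\omega e^{w\cdot y}\le\hat E_\omega w\cdot y+\tfrac12\min\Big\{e^{2R|y|/\sqrt K}\hat E_\omega(w\cdot y)^2,\ R^2|y|^2/K\Big\}.
$$

Put $y=h(x)$. Use the first bound when $|\xi(x)|\le M$, and the second otherwise. By (6) and the ergodic theorem,

$$
2KJ_{K,T}\ge K\hat E_\omega|w|^2-R^2E\big[|\xi|^2;\,|\xi|>M\big]-o_P(1).
$$

Also,

$$
K\hat E_\omega(|\bar h|^2-|w|^2)\le R^{-2}K^2\hat E_\omega|\bar\xi|^4=R^{-2}O_P(1).
$$

Let $M\to\infty$ and then $R\to\infty$.

**Upper bound.** Fix $\eta>0$ and delete the segments with $|\bar\xi|>\eta$. Their fraction is $\epsilon=O_P(K^{-2})$. Primes refer to the remaining data.

Deleted points have log-likelihood at most zero, and removing their classes increases the likelihood of the other points. Hence

$$
J_{K,T}\le J'+\epsilon(1+\log T)=J'+o_P(1/K).
$$

Since $\epsilon\to0$, averages $\hat E'_x$ of integrable functions still converge in probability to their expectations.

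Let $h^M=h\,1\{|\xi|\le M\}$, and define

$$
C=\hat E'_x\big[(h^M-\hat E'_xh^M)h^T\big],\qquad g=C^{-1}(h^M-\hat E'_xh^M).
$$

Then $\hat E'_xg=0$ and $\hat E'_xgh^T=I$. Given $\zeta\in(0,1)$, choose $M$ so large that, with probability tending to one, $C$ is invertible, $|g|\le4M$ and $\hat E'_xgg^T\le(1+\zeta)I$. This choice does not depend on $\eta$, so we may take $\eta=\zeta/(8M)$.

Put $v=\bar h-\hat E'_xh$ and $p=1+v\cdot g(x)$. Then $|p-1|\le\zeta$, and $p$ is a coupling with $Q_ph=\bar h$. Lemma 1 and Taylor's formula give

$$
J'\le\frac{\hat E'(p-1)^2}{2(1-\zeta)}\le\frac{1+\zeta}{2(1-\zeta)(1-\epsilon)}\,\hat E_\omega|\bar h|^2 .
$$

Let $\zeta\to0$. ∎

## Proof of Theorem 2

Constants may depend on the model, $\gamma$ and $B$, but not on $K$ or $h$.

### Step 1: The limit of many segments

Insert $-\log z=\max_c(1-c-ze^{-c})$ in (1) and maximize over $b$. For either version of the score, this gives

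$$
J=\sup_c\Big\{E_\omega\max_w\big[w\cdot\bar h-\tfrac\gamma2|w|^2-\log E_xe^{w\cdot h-c(h)}\big]-E_xc(h)\Big\}.
$$

At the inner maximum, $\gamma w$ is $\bar h$ minus a weighted mean of $h$. So we may restrict to $|w|\le2B/\gamma$.

For such weights, the optimal $c(y)=\log E_\omega e^{w\cdot y+b}$ is $(2B/\gamma)$-Lipschitz. Adding a constant to $c$ changes nothing, so we may restrict to such Lipschitz functions with $c(0)=0$.

The formula now shows that $J$ is a Lipschitz function of the laws of $\bar h$ and $h$, in the 1-Wasserstein distance. The ergodic theorem gives $J_{K,T}(h)\to J_K(h)$ almost surely. The same Lipschitz bound makes the convergence uniform on sets that are compact in the supremum norm.

### Step 2: Estimates for segment means

The joint chain has transition density between $\varepsilon$ and $1/\varepsilon$, for some $\varepsilon>0$. At each step, forwards or backwards in time, it therefore restarts from its stationary law with probability $\varepsilon$. Its $k$-step density is $1+O((1-\varepsilon)^k)$, uniformly.

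It follows that $G=I+N$, where $N$ has a bounded kernel. So $N$ is compact and maps $L^2$ boundedly into $L^\infty$. Since $L^2$ is infinite-dimensional, $\lambda_m-\Delta\ge1$. Hence $\phi_j=N\phi_j/(\lambda_j-1)$ is bounded.

Summing covariances also gives, for every centred $\delta\in L^2$,

$$
KE\bar\delta^2=\langle\delta,G\delta\rangle+O(\|\delta\|^2/K). \tag{7}
$$

**Lemma 2.** *Let $g$ be a bounded centred vector function, and let $F$ have bounded derivatives up to order three on a ball containing its range. Uniformly in $x$ and $t$, with constants depending only on these bounds, the dimension and the model,*

$$
E[|\bar g|^4\mid x_t=x]=O(K^{-2}), \tag{8}
$$

$$
K\big(EF(\bar g)-F(0)\big)=\tfrac12\sum_{a,b}\partial_a\partial_bF(0)\langle g_a,Gg_b\rangle+O(K^{-1/2}), \tag{9}
$$

$$
\sum_{t=1}^K\big(E[F(\bar g)\mid x_t=x]-EF(\bar g)\big)=\nabla F(0)\cdot Gg(x)+O(K^{-1/2}). \tag{10}
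$$

*Proof:* The Poisson equation for the chain has a bounded solution, so $K\bar g$ differs by $O(1)$ from a martingale with bounded increments. Hence $E|\bar g|^4=O(K^{-2})$. Taylor's formula and (7) give (9).

Using common restarts on both sides of time $t$, couple the stationary chain with the chain conditioned on its state at time $t$. They differ at $R$ time points, where $R$ has a geometric tail. Their segment means differ by $O(R/K)$, which gives (8).

The linear part of $F$ contributes $\nabla F(0)\cdot Gg(x)+O(1/K)$ to (10). The remainder has gradient $O(|v|)$ at $v$, so its values under the two coupled chains differ by $O\big((|\bar g|+R/K)R/K\big)$. By Cauchy–Schwarz, this has expectation $O(K^{-3/2})$. Sum over $t$. ∎

### Step 3: An exact critical feature for one source

Fix $j\le m$ and drop the index. Let $X$ be the Banach space of bounded centred functions of $s=s_j$. By independence, $G$ maps $X$ into itself.

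For $\psi,\beta\in X$ and real $v$, define $\Lambda$, $W$ and $P$ by

$$
\Lambda(w)=\log Ee^{w\psi+\beta},\qquad \Lambda'(W(v))+\gamma W(v)=v,
$$

$$
P(v,s)=\exp\big(W(v)\psi(s)+\beta(s)-\Lambda(W(v))\big).
$$

Because $\Lambda''+\gamma\ge\gamma$, both $W$ and $P$ are smooth in $(v,\psi,\beta)$, with derivatives bounded on bounded sets. Also $E_sP=1$. With $\theta_\psi=1/(\gamma+\|\psi\|^2)$, we have

$$
W=\theta_\psi(v-\langle\psi,\beta\rangle),\qquad P=1+W\psi+\beta, \tag{11}
$$

up to terms of second order in $(v,\beta)$.

Set $\beta=c/K$, $w=W(\bar\psi)$ and $p=P(\bar\psi,s)$. Consider the following equations in $(\psi,c,\kappa)\in X\times X\times\mathbb R$:

$$
\begin{aligned}
K(E_\omega p-1)&=0,\\
\textstyle\sum_t\big(E[w\mid s(t)=s]-Ew\big)-KE_\omega[w(p-1)]-\kappa\psi&=0,\\
\|\psi\|^2-1&=0.
\end{aligned} \tag{12}
$$

Their left sides define a smooth map $\Phi_K$ from this space into itself. Apply (9) to $P-1$ and to $W(P-1)$, and apply (10) to $W$. By (11), $\Phi_K=\Phi+O(K^{-1/2})$ uniformly on bounded sets, where

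$$
\Phi=\begin{pmatrix}
c-\theta_\psi\langle\psi,c\rangle\psi+\frac12\langle\psi,G\psi\rangle\,\partial_v^2P(0,\cdot)|_{\beta=0}\\[2pt]
\theta_\psi G\psi-\theta_\psi^2\langle\psi,G\psi\rangle\psi-\kappa\psi\\[2pt]
\|\psi\|^2-1
\end{pmatrix}.
$$

The first derivatives also converge uniformly on bounded sets. Differentiating in a direction $(\dot\psi,\dot c)$ produces smooth functions of the segment mean of $(\psi,\dot\psi)$, to which Lemma 2 applies again. The terms $KF(0)$ in (9) converge with their derivatives, because in both cases $F(0)$ is a smooth function of $(\psi,\beta)$ that vanishes at $\beta=0$.

Put $\theta=1/(1+\gamma)$. The map $c\mapsto c-\theta\langle\phi,c\rangle\phi$ is invertible, since $\theta<1$. So $\Phi$ has a zero $\chi_0$ with $\psi=\phi$ and $\kappa=\gamma\theta^2\lambda$.

To see that $D\Phi(\chi_0)$ is invertible, write $\dot\psi=a\phi+g$ with $g\perp\phi$, and solve the linearized equations in turn:

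1. The third equation determines $a$.
2. The part of the second equation orthogonal to $\phi$ has the form $(G-\lambda)g=r$, with $r$ bounded. The gap gives a unique solution in $L^2$. It is bounded because $g=(Ng-r)/(\lambda-1)$.
3. The part of the second equation along $\phi$ determines $\dot\kappa$.
4. The first equation determines $\dot c$.

For large $K$, the map $\chi\mapsto\chi-D\Phi(\chi_0)^{-1}\Phi_K(\chi)$ is therefore a contraction of a small ball about $\chi_0$. Its fixed point solves (12) exactly and lies within $O(K^{-1/2})$ of $\chi_0$.

### Step 4: The product coupling

Collect these solutions into $\psi=(\psi_j)$, $w=(w_j)$ and $p=\prod_jp_j$. For large $K$ we have $\psi\in\mathcal H_B$.

By independence and the first equation of (12), $p$ is a coupling. The definition of $W$ gives $\bar\psi-Q_p\psi=\gamma w$. The equality case of Lemma 1 thus yields

$$
J_K(\psi)=E[p\log p]+\tfrac\gamma2E|w|^2. \tag{13}
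$$

Independence also gives $E[w_j\mid x_t]=E[w_j\mid s_j(t)]$ and $E_\omega[w_jp]=E_\omega[w_jp_j]$. So the second equation of (12) implies, for every centred function $g\in L^2$ of *all* the sources,

$$
KE\big[w_j(\bar g-Q_pg)\big]=\kappa_j\langle\psi_j,g\rangle. \tag{14}
$$

Finally, (11) gives

$$
w=\theta\bar\psi+O(|\bar\psi|^2+K^{-1}),\qquad p=1+\theta\bar\psi\cdot\psi+O(|\bar\psi|^2+K^{-1}). \tag{15}
$$

### Step 5: Global optimality

Let $h\in\mathcal H_B$. The score and the class are invariant under orthogonal maps. By the polar decomposition, we may assume that $M=Eh\psi^T$ is symmetric with $0\le M\le I$. Put

$$
\delta=h-\psi,\qquad D=E\delta\delta^T=2(I-M),\qquad d^2=\operatorname{tr}D.
$$

Then $E\delta\psi^T=-D/2$ and $E\delta h^T=D/2$.

**A coupling for $h$.** Let $\eta=K^{-1/5}$ and $\Omega=\{|\bar h|\le\eta,\ |\bar\psi|\le\eta\}$. For centred $g\in L^2$, Jensen's inequality and (8) give

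$$
E[\bar g^2;\Omega^c]\le\frac1K\sum_tE\big[g(x_t)^2\Pr(\Omega^c\mid x_t)\big]=O(K^{-6/5})\|g\|^2.
$$

Hence $g^\circ=1_\Omega(\bar g-E[\bar g\mid\Omega])$ satisfies $\|g^\circ-\bar g\|=o(K^{-1/2})\|g\|$. Define

$$
u=\theta(h^\circ\cdot h-\psi^\circ\cdot\psi),\qquad u_0=\theta(\bar h\cdot h-\bar\psi\cdot\psi).
$$

Since $u=\theta(\delta^\circ\cdot h+\psi^\circ\cdot\delta)$, and likewise for $u_0$, we have in $L^2(\omega,x)$

$$
\|u_0\|=O(K^{-1/2})\,d,\qquad\|u-u_0\|=o(K^{-1/2})\,d. \tag{16}
$$

The kernel $u$ has zero marginals and vanishes outside $\Omega$. On $\Omega$ we have $u=O(\eta)$ and $p=1+O(\eta)$. So $p+u$ is a coupling for large $K$.

**The upper bound.** The terms of $\log p$ that depend only on $\omega$ or only on $x$ integrate to zero against $u$. Taylor's formula therefore gives

$$
E[(p+u)\log(p+u)]\le E[p\log p]+E[w\cdot Q_u\psi]+(\tfrac12+O(\eta))Eu^2.
$$

Moreover, $\bar h-Q_{p+u}h=\gamma w+r$, where $r=\bar\delta-Q_p\delta-Q_uh$. Apply Lemma 1, subtract (13), and use (14) with $g=\delta_j$:

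$$
J_K(h)-J_K(\psi)\le-\frac1{2K}\sum_j\kappa_jD_{jj}-E[w\cdot Q_u\delta]+(\tfrac12+O(\eta))Eu^2+\frac{E|r|^2}{2\gamma}. \tag{17}
$$

**Evaluating the bound.** Direct calculation gives

$$
Q_{u_0}\delta=\tfrac\theta2D(\bar h+\bar\psi),\qquad Q_{u_0}h=\theta\bar\delta+\tfrac\theta2D\bar\psi,\qquad Eu_0^2=\theta^2E\big[|\bar\delta|^2+\bar h^TD\bar\psi\big].
$$

By (15), (16), (8) and Cauchy–Schwarz, the following hold in $L^2(\omega)$:

$$
w=\theta\bar\psi+O(K^{-1}),\qquad Q_p\delta=-\tfrac\theta2D\bar\psi+O(K^{-1})\,d,
$$

$$
Q_u\delta=Q_{u_0}\delta+o(K^{-1/2})\,d^2,\qquad r=\gamma\theta\bar\delta+o(K^{-1/2})\,d.
$$

Substitute these in (17). The terms containing $\bar h^TD\bar\psi$ cancel, leaving

$$
J_K(h)-J_K(\psi)\le-\frac1{2K}\sum_j\kappa_jD_{jj}-\frac{\theta^2}2E[\bar\psi^TD\bar\psi]+\frac\theta2E|\bar\delta|^2+o(K^{-1})\,d^2.
$$

Now $KE\bar\psi\bar\psi^T\to\operatorname{diag}(\lambda_j)$ and $\kappa_j+\theta^2\lambda_j\to\theta\lambda_j$. Together with (7), this gives

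$$
J_K(h)-J_K(\psi)\le\frac\theta{2K}\Big(\sum_j\langle\delta_j,(G-\lambda_j)\delta_j\rangle+o(1)\,d^2\Big). \tag{18}
$$

**Using the gap.** The orthonormal system $\psi$ converges to $\phi$. So there are unitary operators $S$ on the centred functions with $S\psi_j=\phi_j$ and $\|S-I\|\to0$.

Replacing $\delta_j$ by $S\delta_j=Sh_j-\phi_j$ changes the sum in (18) by $o(1)d^2$. Since $(G-\lambda_j)\phi_j=0$, the new sum equals $\sum_j(\langle Sh_j,GSh_j\rangle-\lambda_j)$. By (3), it is at most

$$
-\Delta(m-\|M\|_F^2)\le-\Delta(m-\operatorname{tr}M)=-\Delta d^2/2.
$$

Thus $J_K(h)-J_K(\psi)\le-(\theta\Delta/4-o(1))\,d^2/K$, uniformly over $\mathcal H_B$. This proves (5) for large $K$. ∎

## Proof of Theorem 3

Write $Y(u)=\exp(\exp(1/u))$, so that $y=e^{-Y(U)}$ increases with $U$. Since $y$ is bounded and atomless, its powers can be whitened and $h$ is bounded.

Fix a small $a>0$ and put $L=\frac12e^{1/a}$. Let $U_\omega$ and $y_\omega$ be the maxima of $U$ and $y$ over the segment $\omega$. Call $\omega$ *active* if $U_\omega\le a$. By the lower bound $\varepsilon$ on the transition density, this has probability at least $(\varepsilon a)^K$.

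Give inactive segments the logit zero, and give active segments the logit

$$
\ell_\omega(x)=L\Big(\frac{2y(x)}{y_\omega}-\frac{y(x)^2}{y_\omega^2}\Big),
$$

which is affine in $h$. It is nonnegative on the segment's own points and equals $L$ at one of them. The first term of (1) is therefore at least $L/K$ times the fraction of active segments.

For the second term, note that $\ell_\omega\le L$ everywhere. Moreover, $\ell_\omega(x)\le1$ unless $\omega$ is active and $|Y(U_\omega)-Y(U(x))|\le\log(2L)$. Since $|Y'|\ge e^{2L}$ on $(0,a]$, this confines $U_\omega$ to an interval of length at most $2e^{-2L}\log(2L)$.

The density of $U_\omega$ is at most $K$. The Glivenko–Cantelli theorem for ergodic sequences gives, almost surely and for small $a$,

$$
\limsup_{T\to\infty}\ \sup_x\hat E_\omega e^{\ell_\omega(x)}\le e+2Ke^{-L}\log(2L)\le e+1.
$$

Hence

$$
\liminf_{T\to\infty}J_{K,T}(h)\ge\frac{(\varepsilon a)^Ke^{1/a}}{2K}-\log(e+1).
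$$

The right side tends to infinity as $a\to0$. ∎
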